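# On the step sizes of the primal-dual hybrid gradient method for smooth plus nonconvex problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The primal-dual hybrid gradient (PDHG) algorithm for minimizing $f(x)+g(Ax)$ is Douglas–Rachford splitting applied to a reformulated problem, even if $f$ and $g$ are nonconvex. We show that it nevertheless does not inherit the Douglas–Rachford convergence theory for smooth $f$ and arbitrary closed $g$. For constant parameters and a primal step size in an explicit range, its residuals vanish on all such problems that are bounded below if and only if the eigenvalues of $\sigma\tau AA^T$ lie in an explicit interval that is bounded away from zero. If $AA^T$ has condition number at least two, all step sizes with $\sigma\tau\|A\|^2\le1$ admit cycles. Larger step sizes with under-relaxation work for every $A$ of full row rank. The resulting worst-case number of proximal steps for $g$ is optimal among deterministic methods, up to a constant factor.

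**Keywords** Douglas–Rachford splitting · primal-dual algorithms · nonconvex optimization · oracle complexity

**Mathematics Subject Classification** 49M27 · 65K05 · 90C26 · 90C60

## 1 Introduction

We consider optimization problems

$$\text{minimize}\quad \Phi(x)=f(x)+g(Ax), \tag{1}$$

where $A$ is an $m\times n$ matrix. Given constants $\mu\le L$ with $L\ge0$, we call the problem *admissible* if

- $f:\mathbb R^n\to\mathbb R$ is differentiable, and $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex;
- $g:\mathbb R^m\to\mathbb R\cup\{\infty\}$ is closed, with nonempty domain;
- $\Phi$ is bounded below.

The constant $\mu$ may be negative, and $g$ may be the indicator function of any nonempty closed set. The primal form of the relaxed PDHG algorithm [7, 8, 13, 15] is

$$\begin{aligned}
\bar x^k&=\mathrm{prox}_{\tau f}(x^k-\tau A^Tz^k)\\
y^k&\in\mathrm{prox}_{\sigma^{-1}g}\big(\sigma^{-1}z^k+A(2\bar x^k-x^k)\big)\\
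\bar z^k&=z^k+\sigma\big(A(2\bar x^k-x^k)-y^k\big)\\
(x^{k+1},z^{k+1})&=(x^k,z^k)+\rho\,(\bar x^k-x^k,\ \bar z^k-z^k).
\end{aligned}\tag{2}$$

Throughout the paper, $\sigma>0$, $\tau>0$, and $\rho\in(0,2)$ are constant, and $\tau\mu>-1$, so that $\bar x^k$ is uniquely defined. For convex problems with a saddle point, the iterates converge if $\sigma\tau\|A\|^2\le1$ [8, Theorem 3.3].

If $A=I$ and $\sigma\tau=1$, algorithm (2) is the Douglas–Rachford splitting (DRS) method, which is well understood for admissible problems. Improving on Li and Pong [11], Themelis and Patrinos [18] showed that its residuals converge to zero if

$$\tau L<1,\qquad \tau\mu>-\frac{2-\rho}{2}, \tag{3}$$

and that these bounds are tight. (They assume that $|\mu|\le L$ and that a minimizer exists.)

O'Connor and Vandenberghe [15] discovered that PDHG with $\sigma\tau\|A\|^2\le1$ is itself DRS, applied to a reformulation of (1). They point out in [15, §5] that the equivalence does not depend on convexity. It is therefore natural to ask what becomes of (3) for a general matrix $A$. The equivalence does not answer this question, because the reformulation adds an indicator function to $f$ and so destroys its smoothness.

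A small example shows that the difficulty is real. Take $f=0$, $A=1$, and $g=\delta_{\{-1,1\}}$, the indicator function of two points. With $\rho=\sigma=1$ and $\tau=1/2$, algorithm (2) alternates between $(x,z)=(1/5,4/5)$ and its negative. With the larger step size $\tau=1$, condition (3) applies and there are no cycles.

Our main result gives the exact condition. Assume that

$$\tau L<1,\qquad \tau\mu>-\frac{2-\rho}{\max\{2,\,3-\rho\}}. \tag{4}$$

This is the same as (3) if $\rho\ge1$ or $\mu\ge0$. We show that, for any given $A$, algorithm (2) is well defined and its residuals $(\bar x^k-x^k,\bar z^k-z^k)$ converge to zero on all admissible problems *if and only if*

$$\frac{2+(2-\rho)\tau L}{4-\rho}\,I\ \prec\ \sigma\tau AA^T\ \prec\ \frac2\rho\cdot\frac{2+(2-\rho)\tau\mu}{4-\rho}\,I. \tag{5}$$

For $A=I$ and $\sigma\tau=1$, this is (3).

Let $\lambda_{\min}$ be the smallest eigenvalue of $AA^T$ and $\kappa=\|A\|^2/\lambda_{\min}$. For the common choice $\rho=1$, $\sigma\tau\|A\|^2=1$, condition (5) implies (4) and reads

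$$\tau L<\frac3\kappa-2,\qquad \tau\mu>-\frac12 .$$

If $\kappa\ge2$, no step sizes with $\sigma\tau\|A\|^2\le1$ satisfy (5), whatever the value of $\rho$. A convergence guarantee then requires step sizes outside the range in which the reformulation exists.

We also show that such step sizes are efficient. If $A$ has full row rank and $\nabla f$ is $L$-Lipschitz continuous, a suitable choice gives an $\varepsilon$-stationary point in $O(\kappa L\Delta/\varepsilon^2)$ iterations, where $\Delta$ is the initial optimality gap. In the worst case over dimensions and matrices with this value of $\kappa$, no deterministic method based on the proximal operator of $g$ does better, even if it may solve linear equations at no cost.

Sections 2 and 3 collect background and introduce a merit function. Condition (5) is derived in §4, and the complexity bounds in §5.

## 2 Background material

### 2.1 Subgradients and proximal operators

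We write $\hat\partial g$ and $\partial g$ for the regular and limiting subdifferentials [17, Definition 8.3]. The set $\mathrm{prox}_g(v)$ consists of the minimizers of $g(y)+\frac12\|y-v\|^2$. If $y\in\mathrm{prox}_g(v)$, then $v-y\in\hat\partial g(y)$. In particular, $\bar z^k\in\hat\partial g(y^k)$ in (2).

If $z\in\hat\partial g(Ax)$, then $\nabla f(x)+A^Tz\in\hat\partial\Phi(x)\subseteq\partial\Phi(x)$. Hence $x$ is a stationary point of $\Phi$ if

$$\nabla f(x)+A^Tz=0,\qquad z\in\hat\partial g(Ax). \tag{6}$$

We call $x$ *$\varepsilon$-stationary* if $\mathrm{dist}(0,\partial\Phi(x))\le\varepsilon$.

### 2.2 Smooth functions

For $\mu<L$, define the quadratic form

$$Q_{\mu,L}(d,e)=\frac{(e-\mu d)^T(Ld-e)}{L-\mu}.$$

It can also be written as

$$Q_{\mu,L}(d,e)=d^T(e-\mu d)-\frac{\|e-\mu d\|^2}{L-\mu}=d^T(Ld-e)-\frac{\|Ld-e\|^2}{L-\mu}. \tag{7}$$

These expressions show that $Q_{\mu,L}$ is nondecreasing in $L$ and nonincreasing in $\mu$. If $\mu'<\mu$ and $L'>L$, the difference $Q_{\mu',L'}-Q_{\mu,L}$ is a positive combination of $\|e-\mu d\|^2$ and $\|L'd-e\|^2$, and is therefore positive definite.

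Let $f$ be as in §1, and let $e=\nabla f(x+d)-\nabla f(x)$. Then

$$\Big|f(x+d)-f(x)-\nabla f(x)^Td-\tfrac12e^Td\Big|\le\tfrac12Q_{\mu,L}(d,e). \tag{8}$$

In particular, $Q_{\mu,L}(d,e)\ge0$. To obtain (8), note that $h=f-\frac\mu2\|\cdot\|^2$ is convex with an $(L-\mu)$-Lipschitz gradient, and apply the inequality

$$h(x')\ge h(x)+\nabla h(x)^T(x'-x)+\frac{\|\nabla h(x')-\nabla h(x)\|^2}{2(L-\mu)}$$

from [14, Theorem 2.1.5] to the points $x$ and $x+d$ in both orders.

### 2.3 Semialgebraic functions

We will use the Kurdyka–Łojasiewicz inequality in the following form [3, Lemma 6 and Theorem 3]. Suppose a closed semialgebraic function $W$ has a constant finite value $W^\star$ on a compact set $\Omega$. Then there is a continuous concave function $\vartheta$ on an interval $[0,a)$, with $\vartheta(0)=0$ and $\vartheta'>0$ on $(0,a)$, such that

$$\vartheta'(W(\omega)-W^\star)\,\mathrm{dist}(0,\partial W(\omega))\ge1 \tag{9}$$

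for all $\omega$ in a neighborhood of $\Omega$ with $W^\star<W(\omega)<W^\star+a$.

## 3 Douglas–Rachford envelope

### 3.1 Scaling

Let $\gamma=\sqrt{\sigma\tau}$. Replace $f$, $g$, $A$ by $\tau f$, $\tau g(\cdot/\gamma)$, $\gamma A$, and the variables $y$, $z$ by $\gamma y$, $(\tau/\gamma)z$. This multiplies $\Phi$, $\mu$, and $L$ by $\tau$, and turns (2) into the same algorithm with $\sigma=\tau=1$. We use this scaling in the analysis of (2), and state the theorems in the original variables.

Define

$$b=1-\frac\rho2\in(0,1),\qquad \mu_s=\frac{(1-b^2)s-1}{b},\qquad L_s=\frac{(1+b)s-1}{b}.$$

After scaling, conditions (4) and (5) become

$$L<1,\qquad \mu>-\min\Big\{b,\frac{2b}{1+2b}\Big\} \tag{10}$$

and

$$\mu_s<\mu,\qquad L<L_s\qquad\text{for every eigenvalue $s$ of }AA^T. \tag{11}$$

We denote the residuals by $\xi^k=\bar x^k-x^k$ and $\eta^k=\bar z^k-z^k$. The first and third lines of (2) state that

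$$\nabla f(\bar x^k)=-\xi^k-A^Tz^k,\qquad \eta^k=A(\bar x^k+\xi^k)-y^k. \tag{12}$$

### 3.2 Envelope of the reformulated problem

If $\|A\|\le1$, there is a matrix $C$ with $AA^T+CC^T=I$. The reformulation in [15] minimizes the sum of $f(u_1)+\delta_{\{0\}}(u_2)$ and $g(Au_1+Cu_2)$. The Douglas–Rachford envelope [16, 18] of this problem, evaluated at iteration $k$, is

$$f(\bar x^k)+g(y^k)+\tfrac12\|\bar z^k\|^2-\tfrac12\|\nabla f(\bar x^k)\|^2-\tfrac12\|C^Tz^k\|^2 .$$

By (12), this is equal to $V^k=V(\bar x^k,y^k,z^k,\xi^k)$, where

$$V(\bar x,y,z,\xi)=f(\bar x)+g(y)+z^T(A\bar x-y)+\tfrac12\|A(\bar x+\xi)-y\|^2-\tfrac12\|\xi\|^2 . \tag{13}$$

The matrix $C$ has disappeared, so we can take (13) as the definition of $V$ for every $A$, including $\|A\|>1$. The second line of (2) says exactly that $y^k$ minimizes $V(\bar x^k,\cdot,z^k,\xi^k)$.

## 4 Step size condition

In §4.1–§4.3 we assume that the problem is admissible and that (10) and (11) hold. Since the inequalities are strict, we can decrease $\mu$ slightly and assume that $\mu<L$.

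The conditions imply that $\lambda_{\min}>(1+bL)/(1+b)>L\ge0$, so $A$ has full row rank. With $A^\dagger=A^T(AA^T)^{-1}$, we have

$$g(y)\ge\inf\Phi-f(A^\dagger y)\ge\inf\Phi-f(0)-\nabla f(0)^TA^\dagger y-\frac{L}{2\lambda_{\min}}\|y\|^2 .$$

Therefore $\mathrm{prox}_g(v)$ is nonempty for all $v$, and the iteration is well defined.

### 4.1 Descent inequality

We drop the index $k$ and mark quantities at iteration $k+1$ with a plus sign. Define

$$d=\bar x^+-\bar x,\qquad e=\nabla f(\bar x^+)-\nabla f(\bar x),\qquad p=\rho A^T\eta,\qquad w=2d-\rho\xi .$$

From $x^+=x+\rho\xi$, $z^+=z+\rho\eta$, and (12), we obtain

$$\xi^+=(1-\rho)\xi+d,\qquad p=\rho\xi-d-e,\qquad p+w=d-e. \tag{14}$$

We also have $A\bar x^+-y=\eta+A(d-\xi)$ and $A(\bar x^++\xi^+)-y=\eta+Aw$. Since $V^+\le V(\bar x^+,y,z^+,\xi^+)$, it follows that

$$V^+-V\le f(\bar x^+)-f(\bar x)-\nabla f(\bar x)^Td+\rho\|\eta\|^2+\tfrac12\|Aw\|^2+S,$$

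where

$$S=-\xi^Td+\tfrac1\rho\,p^T(\rho d-\rho\xi+w)-\tfrac12\|\xi^+\|^2+\tfrac12\|\xi\|^2 .$$

Substituting (14) gives the identity

$$S+\tfrac1\rho\|p\|^2+\tfrac12\|w\|^2=\tfrac1\rho\big(\|e\|^2-\|d\|^2\big)+\tfrac12\|d\|^2-d^Te .$$

We now apply (8) and multiply by $\rho=2(1-b)$. The resulting coefficient of $Q_{\mu,L}(d,e)$ is $1-b$, and we may increase it to $1+b$ because $Q_{\mu,L}(d,e)\ge0$. This gives

$$\begin{aligned}
\rho(V^+-V)\le{}&(1+b)Q_{\mu,L}(d,e)+(e-d)^T(e+bd)\\
&+\big(\rho^2\|\eta\|^2-\|p\|^2\big)-(1-b)\big(\|w\|^2-\|Aw\|^2\big).
\end{aligned}\tag{15}$$

For $A=I$ the second line vanishes. In general it can be positive, and we compensate for this by adding a term to $V$.

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $A^TA$, with eigenvalues $s_1,\dots,s_m>0$ and $s_i=0$ for $i>m$. Define

$$W=V+(1+b)\,\xi^TP\xi,\qquad P=\sum_{i=1}^m\max\{1-s_i,0\}\,v_iv_i^T . \tag{16}$$

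We expand the vectors $d,e,p,w,\xi,\xi^+$ in the basis $v_i$. Since $A$ has full row rank, $\rho^2\|\eta\|^2=\sum_{i\le m}p_i^2/s_i$. Hence (15) implies that

$$\rho(W^+-W)\le\sum_{i=1}^nR_i(\mu,L).$$

Here, omitting the index $i$ on the right-hand side,

$$\begin{aligned}
R_i(\mu,L)={}&(1+b)Q_{\mu,L}(d,e)+(e-d)(e+bd)+\frac{1-s}{s}\,p^2\\
&-(1-b)(1-s)w^2+2(1-b^2)\max\{1-s,0\}\big((\xi^+)^2-\xi^2\big)
\end{aligned}$$

for $i\le m$, and

$$R_i(\mu,L)=(1+b)Q_{\mu,L}(d,e)+(e-d)(e+bd)-(1-b)w^2$$

for $i>m$. For each $i$, we will find constants $\mu_i'<\mu$ and $L_i'>L$ with $R_i(\mu_i',L_i')\le0$. There are three cases.

1. *Null space ($s=0$).* Take $\mu_i'=-b$ and $L_i'=1$. The first two terms cancel, and $R_i(\mu_i',L_i')=-(1-b)w^2\le0$.

2. *Large eigenvalues ($s\ge1$).* Take $\mu_i'=\mu_s$ and $L_i'=1$, and let $\theta=(1-b)s$. Then $1-\mu_s=(1+b)(1-\theta)/b$, so $\mu_s<1$ implies that $\theta\in(0,1)$. By the second expression in (7),
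$$(1+b)Q_{\mu_s,1}(d,e)+(e-d)(e+bd)=\frac{(1-b)(1-s)}{1-\theta}(d-e)^2 .$$
Since $d-e=p+w$,
$$R_i(\mu_i',L_i')=(1-b)(1-s)\Big(\frac{(p+w)^2}{1-\theta}+\frac{p^2}{\theta}-w^2\Big)=\frac{(1-s)(p+\theta w)^2}{s(1-\theta)}\le0 .$$

3. *Small eigenvalues ($0<s<1$).* Take $\mu_i'=-\min\{b,2b/(1+2b)\}$ and $L_i'=L_s$. Here $0<L_s<1$, so $\nu=(1+b)/(L_s-\mu_i')$ is greater than one. Introduce the variables
$$j=L_sd-e,\qquad q=\frac{1+b}{b}\,d,\qquad r=\frac{1-b}{b}(\xi+\xi^+).$$
By (7) and (14),
$$d-e=(1-s)q+j,\qquad e+bd=(b-1+s)q-j,\qquad p=r+j-sq,\qquad w=q-r,$$
$$(1+b)Q_{\mu_i',L_s}(d,e)=bjq-\nu j^2,\qquad 2(1-b^2)\big((\xi^+)^2-\xi^2\big)=2br\big(q-(1+b)r\big).$$
When these expressions are substituted, all terms that contain $q$ cancel. With $K=1+b+2b^2$, what remains is
$$R_i(\mu_i',L_i')=\frac{1-s}{s}(r+j)^2-(\nu-1)j^2-(1-s)Kr^2 .$$
By the Cauchy–Schwarz inequality, this is nonpositive if
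$$\frac{1-s}{\nu-1}+\frac1K\le s .$$
Using $(1+b)(1-s)=b(1-L_s)$, we can write the last condition as
$$b(2b-1)(1-L_s)\le(1+2b)(b+\mu_i').$$
If $b\le1/2$, the left-hand side is nonpositive and the right-hand side is zero. If $b>1/2$, the right-hand side is $b(2b-1)$, and the inequality holds because $L_s>0$.

Adding the contributions gives

$$\rho(W^+-W)\le-(1+b)\sum_{i=1}^n\big(Q_{\mu_i',L_i'}-Q_{\mu,L}\big)(d_i,e_i). \tag{17}$$

Each form in the sum is positive definite (§2.2). Hence there is a constant $c>0$, independent of $k$, such that

$$W^+\le W-c\,(\|d\|^2+\|e\|^2). \tag{18}$$

If $\lambda_{\min}\ge1$, the third case does not occur, and (11) implies that $\mu>\mu_s\ge-b$. The second inequality in (10) is then not needed.

### 4.2 Lower bound on the merit function

Let $\hat x^k$ be the Euclidean projection of $2\bar x^k-x^k$ on the set $\{x\mid Ax=y^k\}$. Without the index $k$,

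$$\hat x=\bar x+t,\qquad t=\xi-A^\dagger\eta .$$

By (12), $z^T(A\bar x-y)=(\nabla f(\bar x)+\xi)^Tt$. Combining this with $f(\bar x)+\nabla f(\bar x)^Tt\ge f(\hat x)-\frac L2\|t\|^2$ and $\eta=A(\xi-t)$ gives

$$V\ge\Phi(\hat x)+\frac{1-L}{2}\|t\|^2-\frac12\sum_{i=1}^m(1-s_i)(\xi_i-t_i)^2 .$$

The sum stops at $m$ because $\xi-t$ is in the range of $A^T$.

If $s_i<1$, then $1-L>1-L_{s_i}=(1+1/b)(1-s_i)$. Since $(\xi_i-t_i)^2\le(1+1/b)t_i^2+(1+b)\xi_i^2$, we obtain

$$(1-s_i)(\xi_i-t_i)^2\le(1-L)t_i^2+(1+b)(1-s_i)\xi_i^2 .$$

Together with (16), this shows that

$$W^k\ge\Phi(\hat x^k)\ge\inf\Phi . \tag{19}$$

### 4.3 Convergence results

*Residuals.* Let $\beta=|1-\rho|<1$. By (14),

$$\|\xi^+\|^2\le\beta\|\xi\|^2+\frac{\|d\|^2}{1-\beta}. \tag{20}$$

Define $\tilde W=W+\frac12c(1-\beta)\|\xi\|^2$. By (18) and (20), $\tilde W$ decreases in each iteration by at least a positive multiple of $\|\xi\|^2+\|d\|^2+\|e\|^2$. Since $A^T$ is injective, (14) shows that $\eta$ is a linear function of $(\xi,d,e)$. Hence, for some $c'>0$,

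$$\tilde W^{k+1}\le\tilde W^k-c'r_k^2,\qquad r_k=\|(\xi^k,\eta^k)\| . \tag{21}$$

It follows from (19) that $\sum_kr_k^2<\infty$.

*Boundedness.* If $\Phi$ has bounded sublevel sets, then $\hat x^k$ is bounded, by (18) and (19). Since $r_k\to0$, the sequences $\bar x^k$ and $x^k$ are bounded. So is $z^k$, by (12).

*Limit points.* Suppose $(x^k,z^k)\to(x^\star,z^\star)$ along a subsequence. Along this subsequence, $y^k\to Ax^\star$ and $\bar z^k\to z^\star$, and (12) gives $\nabla f(x^\star)+A^Tz^\star=0$. For all $y$,

$$g(y^k)+\tfrac12\|\bar z^k\|^2\le g(y)+\tfrac12\|y-y^k-\bar z^k\|^2 .$$

Since $g$ is closed, taking limits shows that $Ax^\star\in\mathrm{prox}_g(Ax^\star+z^\star)$, so (6) holds. The choice $y=Ax^\star$ also shows that $g(y^k)\to g(Ax^\star)$ along the subsequence.

*Convergence of the iterates.* Suppose $f$ and $g$ are semialgebraic and the iterates are bounded. Regard $\tilde W$ as a function of $\omega=(\bar x,y,z,\xi)$. By the previous paragraph, it is equal to $W^\star=\lim_k\tilde W^k$ on the compact set of limit points of $\omega^k$.

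At $\omega^k$, the function $\tilde W$ has the subgradient

$$\big(A^T\eta-\xi,\ \ 0,\ \ \eta-A\xi,\ \ A^T\eta-\xi+2(1+b)P\xi+c(1-\beta)\xi\big),$$

whose norm is at most $c''r_k$ for a constant $c''$. If $\tilde W^k=W^\star$ for some $k$, then (21) shows that the iterates are constant from then on. Otherwise (9), (21), and concavity of $\vartheta$ give

$$\vartheta(\tilde W^k-W^\star)-\vartheta(\tilde W^{k+1}-W^\star)\ge\frac{c'}{c''}\,r_k$$

for large $k$. Hence $\sum_kr_k<\infty$, and the iterates converge. This last argument is the standard one from [3].

In the original variables, we have proved the following.

**Theorem 1.** *Suppose (4) and (5) hold. The second inequality in (4) may be omitted if $\sigma\tau\lambda_{\min}\ge1$. Then, for every admissible problem, algorithm (2) is well defined, and every sequence it generates has the following properties.*

1. *The residuals $(\bar x^k-x^k,\bar z^k-z^k)$ are square summable, and every limit point of $(x^k,z^k)$ satisfies (6).*
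2. *If $\Phi$ has bounded sublevel sets, then $(x^k,z^k)$ is bounded.*
3. *If $(x^k,z^k)$ is bounded and $f$, $g$ are semialgebraic, then $(x^k,z^k)$ converges.*

### 4.4 Cycles

We now show that (5) is necessary. The construction does not use (4), and it makes no assumption on the rank of $A$. Two-point constraint sets are also used in [18] to prove tightness for DRS.

Suppose (11) fails for an eigenvalue $s$ of $AA^T$, with unit eigenvector $u$. Choose $h=L$ if $L\ge L_s$, and $h=\mu$ otherwise. The number

$$\chi=\frac{(1+b)s}{1+bh}$$

satisfies $\chi\le1$ in the first case and $\chi\ge2/\rho$ in the second. In both cases,

$$(1-\chi)(2/\rho-\chi)\ge0. \tag{22}$$

Let $f(x)=\frac12x^THx$. In the first case take $H=LI$. In the second case $s>0$, and we let $H$ have eigenvalue $\mu$ along $A^Tu$ and eigenvalue $L$ on the orthogonal complement. Define

$$y^\circ=(2/\rho-\chi)u,\qquad g=\delta_{\{y^\circ,-y^\circ\}} .$$

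If $s>0$, this problem is admissible and has a minimizer, because the constraint fixes the component of $x$ along $A^Tu$ up to sign. If $s=0$, we replace the value $\infty$ of $g$ by a large constant. This gives an admissible problem with minimizer zero and does not affect the calculation below.

Start the algorithm at

$$x^0=\frac{1-b}{1+bh}A^Tu,\qquad z^0=u .$$

Then

$$\bar x^0=\frac{x^0-A^Tu}{1+h}=\Big(1-\frac2\rho\Big)x^0,\qquad z^0+A(2\bar x^0-x^0)=(1-\chi)u .$$

By (22), $y^\circ$ is at least as close to $(1-\chi)u$ as $-y^\circ$ is, so we can take $y^0=y^\circ$. This gives $\bar z^0=(1-2/\rho)z^0$ and

$$(x^1,z^1)=-(x^0,z^0).$$

Since $f$ and $g$ are even, the sequence continues with period two. A tie between two distinct points occurs only if $\chi=1$.

Now suppose, in addition, that $\chi<1$, $L>0$, $\|A\|\le1$, and $A$ has full row rank. Near the cycle, the nearest point $y^k$ is unique and does not change. The deviation from the cycle therefore satisfies (2) with $y^k=0$. This is PDHG for the convex problem of minimizing $\frac L2\|x\|^2$ subject to $Ax=0$, whose only saddle point is zero. By [8, Theorem 3.3], this linear iteration converges to zero from every starting point, so its spectral radius is less than one. Small deviations therefore remain small and converge to zero.

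**Theorem 2.** *If (5) does not hold, there is an admissible problem, with quadratic $f$, semialgebraic $g$, and a minimizer, on which (2) has a cycle of period two.*

*Suppose, in addition, that $L>0$, $\sigma\tau\|A\|^2\le1$, and*

$$0<\sigma\tau\lambda_{\min}<\frac{2+(2-\rho)\tau L}{4-\rho}.$$

*Then one can take $f(x)=\frac L2\|x\|^2$ and let $g$ be the indicator function of two points, and the cycle attracts an open set of starting points.*

Theorems 1 and 2 together give the equivalence stated in §1. In two important cases, (5) implies (4), so that (5) alone is necessary and sufficient. The first is $\rho\ge1$ with $\sigma\tau\lambda_{\min}\le1\le\sigma\tau\|A\|^2$. The second is $\mu\ge0$ with $\sigma\tau\lambda_{\min}\le1$.

The lower limit in (5) is at least $2/(4-\rho)$, and the ratio of the two limits is at most $2/\rho$. Both values are approached as $\tau\to0$, when (4) holds and the upper limit exceeds one. This has the following consequence.

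**Corollary.** *Let $A$ have full row rank, and fix $\rho\in(0,2)$. Step sizes with $\sigma\tau\|A\|^2\le1$ for which the residuals vanish on all admissible problems exist if and only if $\kappa<2-\rho/2$. Without the restriction on $\sigma\tau\|A\|^2$, they exist if and only if $\kappa<2/\rho$.*

Some restriction such as (4) is needed in Theorem 1. In the scaled setting, take $A=\sqrt s$, $f(x)=hx^2/2$, and $g(y)=-hy^2/(2s)$, with $-1<h<s$. The iteration is linear, with eigenvalues

$$1,\qquad 1+\rho\,\frac{h^2-s}{(1+h)(s-h)},$$

so it is unstable if $h^2>s$. This happens for $(\rho,s,\mu,L)=(1,\,1.21,\,0,\,1.2)$ and $h=L$, although (5) holds. It also happens for $(\rho,s,\mu,L)=(0.2,\,0.6,\,-0.8,\,0)$ and $h=\mu$, although both (3) and (5) hold. We do not determine the exact convergence region outside the range of $\tau$ covered by Theorem 1.

### 4.5 Related work

Möllenhoff, Strekalovskiy, Moeller, and Cremers [13] study the primal form of PDHG for semiconvex $g$. They prove convergence when strong convexity of $f$ compensates for the nonconvexity of $g$, and they leave the case of a nonconvex objective open. Evens, Latafat, and Patrinos [9] treat nonmonotone inclusions under a weak Minty condition, with parameter rules that also involve singular values other than the largest. Atenas and Solodov [1] use a variant with $\sigma_k\to\infty$. The preprint [20] treats the complementary situation in which $g$ is smooth and convex, and $f$ is weakly convex.

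The closest results for our problem class concern proximal and linearized versions of the alternating direction method of multipliers [4, 5, 10]. These papers give sufficient conditions for surjective $A$. They use an augmented Lagrangian with added quadratic terms as a merit function, and (16) follows this idea. Boţ, Csetnek, and Nguyen [4, Lemma 5] handle arbitrary $\kappa$ by damping the multiplier update with a factor less than $1/(24\kappa)$. Yuan [19], in a method with increasing penalty, assumes either $\kappa<2$ or a damping factor of order $1/\kappa$. Thus both the number two and damping of order $1/\kappa$ have appeared before, in sufficient conditions for related algorithms. Condition (5) applies to the unmodified PDHG iteration. Within the range (4), it is exact for each individual matrix and for all values of $\rho$, $\tau\mu$, and $\tau L$.

For $\rho=1$ and $\mu=0$, the upper limit in (5) is the bound $\sigma\tau\|A\|^2<4/3$ known from the convex theory; see [2]. The lower limit has no counterpart there.

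## 5 Complexity

In this section we take $\mu=-L<0$, so that $\nabla f$ is $L$-Lipschitz continuous, and we assume that $A$ has full row rank.

### 5.1 Upper bound for PDHG

Let $a$ be a point with $\Phi(a)-\inf\Phi\le\Delta$. Choose

$$\tau=\frac1{4L},\qquad \sigma=\frac1{\tau\lambda_{\min}},\qquad \rho=\frac1{2\kappa}, \tag{23}$$

so that $\sigma\tau\|A\|^2=\kappa$. Start at

$$z^0=-(AA^T)^{-1}A\nabla f(a),\qquad x^0=a+\tau\big(\nabla f(a)+A^Tz^0\big). \tag{24}$$

Then $\bar x^0=a$ and $A\xi^0=0$.

After scaling, the curvature bounds are $\pm1/4$, the initial gap is at most $\tau\Delta$, and the eigenvalues of $AA^T$ lie in $[1,\kappa]$. Hence $P=0$ and $W=V$. For each eigenvalue $s$ we have $L_s\ge1$ and $(1-b)s\le1/4$, so $\mu_s<-1/2$. Also $b\ge3/4$. Thus (10) and (11) hold, and all the intervals $[\mu_i',L_i']$ in §4.1 contain $[-1/2,1/2]$. Since

$$\big(Q_{-1/2,1/2}-Q_{-1/4,1/4}\big)(d,e)=\tfrac18\|d\|^2+\|e\|^2,$$

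inequality (17) gives $V^{k+1}\le V^k-\|d^k\|^2/(8\rho)$.

Taking $y=Aa$ in (13) shows that $V^0\le\Phi(a)-\frac12\|\xi^0\|^2$. By (19),

$$\frac1\rho\sum_{k\ge0}\|d^k\|^2\le8\tau\Delta-4\|\xi^0\|^2 .$$

Summing (20), with $\beta=1-\rho$, then gives $\rho\sum_k\|\xi^k\|^2\le8\tau\Delta$. Therefore

$$\sum_{k\ge0}M_k\le\frac{16\tau\Delta}{\rho},\qquad M_k=\frac{\|\bar x^{k+1}-\bar x^k\|^2}{\rho^2}+\|\bar x^k-x^k\|^2 . \tag{25}$$

It remains to bound the subgradient $G=\nabla f(\hat x)+A^T\bar z$ of $\Phi$ at $\hat x$. By (12) and (14), the vector $\pi=\nabla f(\bar x)+A^T\bar z$ satisfies

$$\pi=A^T\eta-\xi=-\frac{d+e}{\rho},\qquad \|\pi\|\le\frac{5\|d\|}{4\rho}.$$

The components of $t=\hat x-\bar x$ are $t_i=(1-1/s_i)\xi_i-\pi_i/s_i$ for $i\le m$ and $t_i=\xi_i$ for $i>m$. Hence $\|t\|\le\|\xi\|+\|\pi\|$, and

$$\|G\|\le\|\pi\|+\frac14\|t\|\le\frac{25}{16}\,\frac{\|d\|}{\rho}+\frac14\|\xi\|\le\sqrt{3M_k}.$$

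Undoing the scaling divides $G$ by $\tau$. With (23) and (25), we obtain the following bound.

**Theorem 3.** *Consider an admissible problem with $\mu=-L<0$ and $A$ of full row rank. Run $N$ iterations of (2), with parameters (23) and starting point (24), and let $k\in\{0,\dots,N-1\}$ minimize $M_k$. Then the projection $\hat x^k$ of $2\bar x^k-x^k$ on $\{x\mid Ax=y^k\}$ satisfies*

$$\mathrm{dist}\big(0,\partial\Phi(\hat x^k)\big)^2\le\frac{384\,\kappa L\Delta}{N}.$$

Only two linear equations with coefficient $AA^T$ are solved, one in (24) and one for the final projection.

### 5.2 Lower bound for deterministic methods

The factor $\kappa$ in Theorem 3 comes from the small relaxation parameter, so one might suspect that it is a weakness of PDHG. We show that it is not.

Consider a deterministic method that knows $f$ and $A$ completely and obtains information about $g$ by queries. A query is a pair $(v,t)$ with arbitrary $t>0$. The answer is the set $\mathrm{prox}_{tg}(v)$, together with the values of $g$ on this set. For large $t$, a query is a global minimization. The main task is to prevent such queries from being informative.

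We use the function of Carmon, Duchi, Hinder, and Sidford [6],

$$H(\theta)=-\psi(1)\phi(\theta_1)+\sum_{i=2}^T\big(\psi(-\theta_{i-1})\phi(-\theta_i)-\psi(\theta_{i-1})\phi(\theta_i)\big),\qquad\theta\in\mathbb R^T.$$

Here $\phi(r)=\sqrt{\mathrm e}\int_{-\infty}^r\exp(-q^2/2)\,dq$, and $\psi(r)=\exp(1-(2r-1)^{-2})$ for $r>1/2$, with $\psi(r)=0$ otherwise. The function $H$ is smooth. The following properties follow from the formula and the estimates in [6, Lemmas 1–3].

- (a) $|H(\theta)|\le12T$ and $\|\nabla H(\theta)\|_\infty\le23$ for all $\theta$.
- (b) If $|\theta_i|\le1/2$ for all $i\ge j$, then $\partial H(\theta)/\partial\theta_i=0$ for all $i>j$.
- (c) If $\theta_T=0$, then $\|\nabla H(\theta)\|>1$.

*Construction.* Given $L,\Delta,\varepsilon>0$ and $\kappa\ge1$, define

$$T=\Big\lfloor\frac{\kappa L\Delta}{2208\,\varepsilon^2}\Big\rfloor,\qquad \alpha=\frac{92\,\varepsilon^2}{\kappa L},\qquad \ell=\frac{92\,\varepsilon}{\sqrt\kappa\,L},$$

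and assume that $T\ge1$. For a $2T\times T$ matrix $U$ with orthonormal columns $u_1,\dots,u_T$, let

$$h(y')=\alpha\big(H(U^\top y'/\ell)+12T\big).$$

By (a), $0\le h\le24\alpha T\le\Delta$.

Partition vectors in $\mathbb R\times\mathbb R^{2T}$ as $x=(x_0,x')$. Choose $R>0$ with $LR^2/4>\Delta+2\varepsilon R$, and define

$$A=\begin{bmatrix}1&0\\0&\sqrt\kappa\,I\end{bmatrix},\qquad f(x)=\frac L2x_0^2,$$

$$g(y)=\begin{cases}h(y')&y_0=0\\ \Delta+2\varepsilon|y_0|-\frac L2\min\{y_0^2,R^2\}&y_0\ne0.\end{cases}$$

The function $g$ is closed and bounded below. The objective is

$$\Phi(x)=\begin{cases}h(\sqrt\kappa\,x')&x_0=0\\ \Delta+2\varepsilon|x_0|+\frac L2\max\{x_0^2-R^2,0\}&x_0\ne0,\end{cases}$$

so $\Phi\ge0$ and $\Phi(0)\le\Delta$.

*Stationary points.* At points with $x_0\ne0$, every subgradient of $\Phi$ has norm at least $2\varepsilon$. At points with $x_0=0$, the second block of every regular subgradient is $\sqrt\kappa\,\nabla h(\sqrt\kappa\,x')$. A limiting subgradient at such a point therefore either has this second block or has norm at least $2\varepsilon$. Since $\sqrt\kappa\,\alpha/\ell=\varepsilon$, property (c) shows that

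$$x'\perp u_T\quad\Longrightarrow\quad\mathrm{dist}(0,\partial\Phi(x))>\varepsilon. \tag{26}$$

*Queries with $t\ge2/L$.* On the hyperplane $y_0=0$, the function $g(y)+\|y-v\|^2/(2t)$ is at least $v_0^2/(2t)$. At $y=(\pm R,v')$, with the sign chosen so that $y_0v_0\ge0$, it is at most

$$\Delta+2\varepsilon R-\frac L2R^2+\frac{R^2+v_0^2}{2t}<\frac{v_0^2}{2t}.$$

Hence all minimizers have $y_0\ne0$, and the answer does not depend on $U$.

*Queries with $t<2/L$.* The answer depends on $U$ only through $\mathrm{prox}_{th}(v')$ and the values of $h$ on this set. The elements of this set are

$$y'=v'+U(\ell\theta-U^\top v'),\qquad \theta\in\mathrm{prox}_{t'H}(U^\top v'/\ell),\qquad t'=\frac{t\alpha}{\ell^2}<\frac1{46}.$$

Suppose that $v'\perp u_i$ for all $i\ge j$. The optimality condition is $\theta=U^\top v'/\ell-t'\nabla H(\theta)$. By (a), it implies that $|\theta_i|\le1/2$ for $i\ge j$. By (b), it then implies that $\theta_i=0$ for $i>j$. The answer therefore depends only on $u_1,\dots,u_j$.

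*Choice of $U$.* We finish with the usual resisting oracle, as in [6]. Suppose the method makes fewer than $T$ queries. At its $j$th query, choose a unit vector $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to the vectors $v'$ of the first $j$ queries. Answer the query as described above.

When the method returns a point $x$, choose the remaining columns of $U$ orthogonal to the earlier columns, to all queried vectors $v'$, and to $x'$. Each choice is subject to at most $2T-1$ linear constraints, so it is possible. All the answers given are correct for the final matrix $U$, and (26) applies to $x$.

**Theorem 4.** *Let $L,\Delta,\varepsilon>0$, $\kappa\ge1$, and $T=\lfloor\kappa L\Delta/(2208\,\varepsilon^2)\rfloor\ge1$. There exist a diagonal matrix $A$ of order $2T+1$, for which $AA^\top$ has condition number $\kappa$, and a convex quadratic $f$ with $L$-Lipschitz gradient, with the following property. For every deterministic method that makes fewer than $T$ queries, there is a closed function $g$, bounded below and with $\Phi(0)-\inf\Phi\le\Delta$, for which the method does not return an $\varepsilon$-stationary point.*

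Theorems 3 and 4 match up to an absolute constant. For comparison, Liu, Lin, and Xu [12] study first-order methods for convex $g$. They obtain lower and nearly matching upper bounds that are proportional to $\sqrt\kappa$ in our notation. Theorem 4 shows that this dependence cannot be achieved for general closed $g$.

## 6 Conclusion

For convex problems, the reformulation of [15] lets PDHG avoid linear equations without losing the convergence guarantees of DRS. For smooth $f$ and general closed $g$, this is true only when the added block $C$ is small. With $\rho=1$ and the normalization $\sigma\tau AA^T+CC^T=I$, the lower inequality in (5) is

$$\tau L<1-3\|C\|^2,$$

and no step size is left once $\|C\|^2$ reaches $1/3$.

The envelope of the reformulated problem is useful in a wider range than the reformulation itself. It is a merit function when $\sigma\tau AA^T\succeq I$, $\tau L<1$, and (5) holds, although in general no real matrix $C$ exists there. In this range, under-relaxed PDHG handles every matrix of full row rank. With one linear equation solved at the start and one at the end, its worst-case number of proximal steps for $g$ is of the same order as that of the best deterministic method, including methods that solve linear equations in every iteration.
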